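# Minimal Multicriteria Models for Fair Allocation on Intervals of Integer Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fair allocations to $m$ services are the Pareto-optimal solutions of a model with $m$ cumulative ordered outcomes or, when the outcomes take $r$ values, of Ogryczak's model with $r$ targets. We reduce the number of criteria while keeping the model exact. For every finite set $Y$ of outcome vectors we define a number $\chi(Y)\le\min\{m,r-1\}$ and construct $\chi(Y)$ concave piecewise linear criteria that represent the fair dominance on $Y$. Suppose that the values are $0,1,\ldots,R$ and that $Y$ is an interval, i.e., it consists of all vectors lying between two given ones in the fair dominance. Then no smaller family of real functions represents the dominance. For the set $\{0,\ldots,R\}^m$ the minimum is $\min\{m,R,\lfloor (m+R+1)/3\rfloor\}$. We also find it for every fixed total outcome. In particular, dividing $n\ge2$ units among at least $n$ services requires exactly $\lfloor 2\sqrt{(n+1)/3}\rfloor-1$ criteria, which determines the order dimension of the dominance lattice of integer partitions.

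**Key Words.** Multiple Criteria, Fairness, Majorization, Order Dimension, Integer Partitions.

## 1 Introduction

A system that divides a limited resource among many services is judged both by what it delivers and by how evenly it does so. Equitable optimization combines the two requirements in one relation, the fair dominance, which adds impartiality and the Pigou–Dalton principle of transfers to the Pareto order (Kostreva and Ogryczak, 1999). Once this relation is expressed as the Pareto order of suitable criteria, fair allocations can be explored with standard tools such as the reference point method (Wierzbicki, 1982). The decision maker must then state preferences for every criterion, so the number of criteria matters.

Two exact models are available. The first uses the $m$ cumulative ordered outcomes, where $m$ is the number of services (Kostreva and Ogryczak, 1999). It also underlies recent work on the subject (Eichfelder, Karsu and Ulus, 2026). The second was introduced by Ogryczak (2005, Theorem 7), who proved that when all outcomes belong to a set of $r$ values, the fair allocations are the Pareto-optimal solutions for $r$ below-target sums. We call this result the *target theorem*. Theorems 6 and 8 of the same report consider shorter lists of criteria, but these give up the equivalence with fairness.

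The least number of real functions that describe a finite partial order is its dimension (Dushnik and Miller, 1941; see also Hack, Braun and Gottwald, 2022). For nonnegative integer outcomes with a fixed total, the fair dominance is the reverse of the dominance order of partitions (Brylawski, 1973). Ganter (2020) showed that the partition lattices have unbounded breadth, and hence unbounded dimension. Almazaydeh, Behrisch, Vargas-García and Wachtel (2024) studied their arrow relations. We are not aware of an earlier determination of their dimension. The dimension of a finite distributive lattice equals that of its largest Boolean sublattice (Dilworth, 1950), but the partition lattices are in general not distributive.

In this paper we strengthen the target theorem. Under the same hypothesis, we replace its $r$ criteria with $\chi(Y)\le\min\{m,r-1\}$ criteria, where $Y$ is any set of vectors over the $r$ values that contains the attainable outcomes. The new criteria are still concave and expressible by linear constraints. When the values are equally spaced and $Y$ is an interval of the fair dominance, their number is the least possible, even among arbitrary functions. This case covers a common cap on the outcomes, a fixed or bounded total, and reservation and aspiration distributions. For example, for 100 units divided among 100 services the two known models have 100 and 101 criteria, whereas 10 are necessary and sufficient.

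The proof follows a standard scheme of dimension theory, in which critical pairs are divided into classes without alternating cycles (Trotter, 1992). The main step is to replace the pairs with points and lines in the plane. Long cycles then reduce to cycles of length two, as in the theorem of Rose (1958) on revealed preference for two commodities. The remaining conflicts form a partial order, which is divided into antichains as in Mirsky (1971). Each antichain yields a concave criterion by a construction in the spirit of Afriat (1967).

Section 2 recalls the fair dominance and gives the basic lower bound. The reduced model is built in Section 3, and its minimality on intervals is proved in Section 4. Sections 5 and 6 evaluate the minimum for bounded outcomes and for a fixed budget.

## 2 Fair dominance and its models

Let $Q$ be a set of allocation patterns, and let $\mathbf f(\mathbf x)\in\mathbb R^m$ be the vector of outcomes of $\mathbf x\in Q$, all of which are to be maximized. For $\mathbf y\in\mathbb R^m$ we denote the ordered coordinates by $\theta_1(\mathbf y)\le\cdots\le\theta_m(\mathbf y)$. We put $\bar\theta_j(\mathbf y)=\theta_1(\mathbf y)+\cdots+\theta_j(\mathbf y)$ and $\bar\theta_0(\mathbf y)=0$. Each $\bar\theta_j$ is concave, since it is the minimum of all sums of $j$ coordinates.

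We take the following characterization of Kostreva and Ogryczak (1999) as the definition of the fair dominance:

$$\mathbf y\succeq_e\mathbf z\quad\Leftrightarrow\quad\bar\theta_j(\mathbf y)\ge\bar\theta_j(\mathbf z)\quad\text{for }j=1,\ldots,m.\tag{1}$$

We write $\mathbf y\succ_e\mathbf z$ if, in addition, some inequality is strict. A pattern $\mathbf x\in Q$ is *fair* if no $\mathbf x'\in Q$ satisfies $\mathbf f(\mathbf x')\succ_e\mathbf f(\mathbf x)$.

The criterion associated with a target $v$ is

$$h(\mathbf y,v)=\sum_{i=1}^m\min\{y_i,v\}=\min_{0\le j\le m}\{\bar\theta_j(\mathbf y)+(m-j)v\}.\tag{2}$$

Since the sequence $\bar\theta_i(\mathbf z)$ has nondecreasing increments,

$$\bar\theta_i(\mathbf z)\ge\bar\theta_j(\mathbf z)+\theta_j(\mathbf z)(i-j)\quad\text{for }0\le i\le m,\ 1\le j\le m.\tag{3}$$

Let $V$ be a set of $r$ real values. For $\mathbf y,\mathbf z\in V^m$ we have

$$\mathbf y\succeq_e\mathbf z\quad\Leftrightarrow\quad h(\mathbf y,v)\ge h(\mathbf z,v)\quad\text{for all }v\in V.\tag{4}$$

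Indeed, the forward implication follows from (2). By (3), the minimum in (2) for $\mathbf z$ and $v=\theta_j(\mathbf z)$ is attained at $j$. Hence $\bar\theta_j(\mathbf y)<\bar\theta_j(\mathbf z)$ implies $h(\mathbf y,v)<h(\mathbf z,v)$.

We say that real functions $g_1,\ldots,g_q$ *represent* the fair dominance on $Y\subset V^m$ if, for all $\mathbf y,\mathbf z\in Y$,

$$\mathbf y\succeq_e\mathbf z\quad\Leftrightarrow\quad g_k(\mathbf y)\ge g_k(\mathbf z)\quad\text{for }k=1,\ldots,q.\tag{5}$$

In that case, whenever $\mathbf f(Q)\subset Y$, the fair patterns are exactly the Pareto-optimal solutions of

$$\max\{(g_1(\mathbf f(\mathbf x)),\ldots,g_q(\mathbf f(\mathbf x))):\ \mathbf x\in Q\}.\tag{6}$$

The target theorem is this statement for the representation (4).

A *$d$-cube* in $Y$ is a family of vectors $\mathbf y^S\in Y$, indexed by the subsets of $\{1,\ldots,d\}$, such that $\mathbf y^S\succeq_e\mathbf y^{S'}$ if and only if $S\supseteq S'$. Cubes give lower bounds by the classical argument of Dushnik and Miller (1941).

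**Theorem 1** *If $Y$ contains a $d$-cube, then every representation of the fair dominance on $Y$ has at least $d$ criteria. For $d\ge3$ the same bound holds for all functions such that the Pareto-optimal solutions of (6) coincide with the fair patterns in every problem with $\mathbf f(Q)\subset Y$.*

**Proof.** Let $\mathbf z^t$ and $\mathbf w^t$ be the vectors indexed by $\{t\}$ and by its complement. Then $\mathbf w^s\succeq_e\mathbf z^t$ exactly when $s\ne t$. By (5), for each $t$ some criterion satisfies $g_k(\mathbf w^t)<g_k(\mathbf z^t)$. One criterion cannot serve two indices $s\ne t$, since this would give

$$g_k(\mathbf w^t)<g_k(\mathbf z^t)\le g_k(\mathbf w^s)<g_k(\mathbf z^s)\le g_k(\mathbf w^t).$$

Hence $q\ge d$.

Under the weaker assumption, problems with two patterns show that $\mathbf y\succ_e\mathbf z$ if and only if $\mathbf g(\mathbf y)$ Pareto-dominates $\mathbf g(\mathbf z)$. For $d\ge3$ we have $\mathbf w^s\succ_e\mathbf z^t$ whenever $s\ne t$. If $\mathbf g(\mathbf w^t)\ge\mathbf g(\mathbf z^t)$, these two vectors must be equal, because $\mathbf w^t\not\succ_e\mathbf z^t$. This implies $\mathbf w^s\succ_e\mathbf w^t$, which is false. So some criterion again satisfies $g_k(\mathbf w^t)<g_k(\mathbf z^t)$, and the same argument applies. □

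## 3 Critical triples and reduced models

Consider triples $\tau=(j,u,T)$ consisting of a rank $j\in\{1,\ldots,m\}$, a target $u\in V$ and a real level $T$. A triple determines the point $P_\tau=(j,T)$ and the line

$$\lambda_\tau(i)=T+u(i-j)$$

through that point. We draw an arrow $\sigma\to\tau$ if $P_\sigma$ lies strictly above $\lambda_\tau$. We also define

$$\sigma<\tau\quad\Leftrightarrow\quad j_\sigma<j_\tau\quad\text{and}\quad u_\sigma<\frac{T_\tau-T_\sigma}{j_\tau-j_\sigma}<u_\tau.\tag{7}$$

This is a strict partial order. Indeed, if $\sigma<\tau<\rho$, then the slope of $P_\sigma P_\rho$ is a convex combination of two slopes lying in $(u_\sigma,u_\rho)$.

Two triples of the same rank cannot be joined by arrows in both directions. For $j_\sigma<j_\tau$, the two bounds on the slope in (7) state that $\tau\to\sigma$ and $\sigma\to\tau$. Therefore *two triples are comparable if and only if they form a cycle of length two*. The next assertion is a version of the theorem of Rose (1958), and we prove it in the form needed here.

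**Theorem 2** *A set of pairwise incomparable triples contains no cycle of arrows.*

**Proof.** Suppose that $\tau_1\to\tau_2\to\cdots\to\tau_N\to\tau_1$ is a shortest cycle. Denote its points by $P_t=(j_t,T_t)$ and its lines by $\lambda_t$, with indices modulo $N$. There are no cycles of length one or two, so $N\ge3$. Any further arrow between these triples would close a shorter cycle. Hence

$$P_s\text{ lies strictly above }\lambda_t\quad\Leftrightarrow\quad t=s+1.\tag{8}$$

The ranks are distinct. Otherwise we would have $j_s=j_t$ and $T_s\ge T_t$ for some $s\ne t$, and $P_s$ would lie strictly above $\lambda_{t+1}$.

Suppose that $j_s$ lies strictly between $j_{t-1}$ and $j_t$. Let $C$ be the height of the segment $P_{t-1}P_t$ at $j_s$. By (8), both ends of the segment lie on or below $\lambda_{s+1}$, so $C\le\lambda_{s+1}(j_s)<T_s$. One end lies on $\lambda_t$ and the other strictly above it, so $C>\lambda_t(j_s)$. Thus $P_s$ lies strictly above $\lambda_t$, contrary to (8).

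It follows that neighbors on the cycle are also neighbors when the $N$ ranks are listed in increasing order. The triple of the smallest rank has two neighbors on the cycle and only one in that list, a contradiction. □

Now fix $Y\subset V^m$. A triple $\tau=(j,u,T)$ is *critical* if there exist $\mathbf y,\mathbf z\in Y$ such that

$$\bar\theta_j(\mathbf y)=T\qquad\text{and}\qquad\bar\theta_i(\mathbf z)>\lambda_\tau(i)\quad\text{for }i=0,\ldots,m.\tag{9}$$

By (2), the second condition means $h(\mathbf z,u)>T+(m-j)u$. A critical triple thus links one criterion from each of the two known models. There are finitely many critical triples, and we define

$$\chi(Y)=\text{the largest number of critical triples in a chain }\tau_1<\cdots<\tau_d.$$

If all vectors of $Y$ are permutations of one vector, then $\chi(Y)=0$ and no criteria are needed.

**Theorem 3** *For every set $V$ of $r$ real values and every $Y\subset V^m$ we have $\chi(Y)\le\min\{m,r-1\}$. The fair dominance on $Y$ is represented by $q=\chi(Y)$ functions that are concave, piecewise linear and nondecreasing with respect to $\succeq_e$ on $\mathbb R^m$. Consequently, whenever $\mathbf f(Q)\subset Y$, a pattern is fair if and only if it is Pareto-optimal in the model (6) with these $\chi(Y)$ criteria.*

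**Proof.** A critical triple satisfies $T\ge j\min V$ and $\lambda_\tau(0)=T-uj<0$, so $u>\min V$. Both the ranks and the targets increase strictly along a chain. This proves the bound on $\chi(Y)$.

Choose $\delta,B>0$ so that, for every $j$, any two distinct values of $\bar\theta_j$ on $Y$ differ by at least $\delta$ and at most $B$. Let $K>1+B/\delta$.

For $k=1,\ldots,\chi(Y)$, let $A_k$ be the set of critical triples $\tau$ such that the longest chain of critical triples ending at $\tau$ has $k$ elements. These sets partition the critical triples, and no two members of one set are comparable. By Theorem 2, the members of $A_k$ can be numbered $\tau_s=(j_s,u_s,T_s)$, $s=1,\ldots,N$, so that $\tau_s\to\tau_t$ only if $s>t$. Define

$$g_k(\mathbf y)=\min_{1\le s\le N}K^{-s}\big(\bar\theta_{j_s}(\mathbf y)-T_s-\delta\big).\tag{10}$$

This function is concave, piecewise linear and nondecreasing with respect to $\succeq_e$. In particular, the forward implication in (5) holds.

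Let $\mathbf y,\mathbf z\in Y$ and $\mathbf y\not\succeq_e\mathbf z$. Choose $j$ with $\bar\theta_j(\mathbf y)<\bar\theta_j(\mathbf z)$. By (3), the triple $(j,\theta_j(\mathbf z),\bar\theta_j(\mathbf y))$ satisfies (9) with these two vectors. It is therefore the triple $\tau_t$ of some set $A_k$, and

$$g_k(\mathbf y)\le-\delta K^{-t}.$$

We check that every term of $g_k(\mathbf z)$ is larger. For $s\le t$ there is no arrow $\tau_s\to\tau_t$, so

$$T_s\le\lambda_{\tau_t}(j_s)<\bar\theta_{j_s}(\mathbf z).$$

Both outer quantities are values of $\bar\theta_{j_s}$ on $Y$. They differ by at least $\delta$, and so the $s$-th term is nonnegative. For $s>t$ the term is at least $-(B+\delta)K^{-t-1}>-\delta K^{-t}$. Hence $g_k(\mathbf z)>g_k(\mathbf y)$, which proves (5). □

With the linear description of $\bar\theta_j$ due to Ogryczak and Tamir (2003), the reduced model becomes a linear extension of the original problem:

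$$\begin{aligned}
&\max\ (c_1,\ldots,c_q)\quad\text{subject to}\quad\mathbf x\in Q,\\
&K^sc_k\le\eta_{j_s}-T_s-\delta&&\text{for the $s$-th triple of each }A_k,\\
&\eta_j=jt_j-\sum_{i=1}^m d_{ij},\quad d_{ij}\ge t_j-f_i(\mathbf x),\quad d_{ij}\ge0&&\text{for }i,j=1,\ldots,m.
\end{aligned}$$

The criteria do not depend on $Q$ or $\mathbf f$. The saving concerns their number only, since the model has one constraint for each critical triple and its coefficients may differ widely in size.

## 4 Integer outcomes

An increasing affine change of scale preserves the fair dominance. For equally spaced values we may therefore take $V=\{0,1,\ldots,R\}$ with $R=r-1\ge1$. Given $\mathbf y^+\succeq_e\mathbf y^-$ in $V^m$, we call

$$Y=\{\mathbf y\in V^m:\ \mathbf y^+\succeq_e\mathbf y\succeq_e\mathbf y^-\}\tag{11}$$

an *interval*. Its ends may be viewed as an aspiration and a reservation distribution. We write $L^\pm(i)=\bar\theta_i(\mathbf y^\pm)$.

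Call an integer sequence $L(0),\ldots,L(m)$ *admissible* if $L(0)=0$ and its increments are nondecreasing and lie in $[0,R]$. These are exactly the sequences $\bar\theta_i(\mathbf y)$ of vectors $\mathbf y\in V^m$. Pointwise maxima preserve convexity and the bounds on the increments. Hence the maximum of an admissible sequence and of any integer lines that have slopes in $V$ and are nonpositive at $0$ is again admissible.

It follows that a triple $\tau=(j,u,T)$ is critical for the interval (11) if and only if $T$ is an integer and

$$T\ge L^-(j),\qquad\lambda_\tau(i)<L^+(i)\quad\text{for }i=0,\ldots,m.\tag{12}$$

Necessity is immediate from (9). For sufficiency, take $\mathbf z=\mathbf y^+$ and let $\mathbf y$ correspond to the sequence $\max\{L^-,\lambda_\tau\}$.

**Theorem 4** *For every interval $Y\subset\{0,\ldots,R\}^m$, each of the following numbers equals $\chi(Y)$:*

1. *the least number of real functions that represent the fair dominance on $Y$;*
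2. *the least number of concave piecewise linear functions that do so;*
3. *the largest $d$ for which $Y$ contains a $d$-cube.*

*Given $\mathbf y^-$ and $\mathbf y^+$, this number and a minimal model can be computed in time polynomial in $m$ and $R$.*

**Proof.** By Theorems 1 and 3, the equalities follow once we construct a cube of dimension $d=\chi(Y)$. Take a chain of critical triples $\tau_t=(j_t,u_t,T_t)$ with lines $\lambda_t$, $t=1,\ldots,d$. For $S\subset\{1,\ldots,d\}$ put

$$L_S(i)=\max\big(\{L^-(i)\}\cup\{\lambda_t(i)+1:\ t\in S\}\big).$$

By (12) and integrality, $\lambda_t+1\le L^+$. Thus $L_S$ is admissible and lies between $L^-$ and $L^+$, so it corresponds to a vector $\mathbf y^S\in Y$. Clearly, $S\supseteq S'$ implies $L_S\ge L_{S'}$.

If $t\in S$, then $L_S(j_t)\ge T_t+1$. If $t\notin S$, then $\tau_t\to\tau_s$ for every $s\in S$, since the triples are comparable. This gives $\lambda_s(j_t)+1\le T_t$. As also $L^-(j_t)\le T_t$, we get $L_S(j_t)\le T_t$. Hence $L_S\ge L_{S'}$ implies $S\supseteq S'$, and the vectors $\mathbf y^S$ form a $d$-cube.

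There are at most $m^2R^2$ candidates for critical triples, as $1\le u\le R$ and $0\le T<mR$. Each is tested by (12). The sets $A_k$ and their numberings are found by a longest path computation and topological sorting. With $\delta=1$, $B=mR$ and $K=mR+2$, the coefficients in (10) have polynomially many digits. □

When $\chi(Y)\ge3$, Theorem 1 shows that no criterion can be saved even if the model is only required to identify the fair patterns in all problems with $\mathbf f(Q)\subset Y$. This is precisely the conclusion of the target theorem.

For sets other than intervals, $\chi(Y)$ need not be the minimum. For instance, with $R=3$ the set $\{(0,2),(3,3)\}$ has the critical chain $(1,1,0)<(2,3,2)$, although one criterion suffices.

## 5 Bounded outcomes

The whole set $\{0,\ldots,R\}^m$ is the interval with $L^-(i)=0$ and $L^+(i)=Ri$. To evaluate $\chi$ we need three facts about chains of integer triples.

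First, let $\sigma<\tau$, and put $a=j_\tau-j_\sigma$ and $b=u_\tau-u_\sigma$. Then $a,b\ge1$, and (7) reads

$$u_\sigma a+1\le T_\tau-T_\sigma\le u_\tau a-1.\tag{13}$$

In particular, $ab\ge2$.

Second, the affine function $\lambda_\tau-\lambda_\sigma$ is negative at $j_\sigma$ and positive at $j_\tau$. Hence $\lambda(0)$ decreases and $\lambda(m)$ increases along a chain.

Third, the smallest steps allowed by (13) can be combined freely. Starting from $(1,1,0)$, make $\alpha$ steps with $(a,b)=(2,1)$ and $\beta$ steps with $(a,b)=(1,2)$, in any order, by the rule

$$(j,u,T)\ \mapsto\ (j+a,\ u+b,\ T+ua+1).\tag{14}$$

This gives a chain of $d=\alpha+\beta+1$ triples, which ends at rank $d+\alpha$ and target $d+\beta$.

**Corollary 1** *The least number of criteria that represent the fair dominance on $\{0,\ldots,R\}^m$ is*

$$\min\Big\{m,\ R,\ \Big\lfloor\frac{m+R+1}{3}\Big\rfloor\Big\}.\tag{15}$$

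**Proof.** A chain of $d$ critical triples has $d\le\min\{m,R\}$ by Theorem 3. The sum $j+u$ is at least $2$ at its first triple and grows by at least $3$ in each step. Hence $3d-1\le m+R$.

Conversely, let $d$ be the number (15). There are nonnegative integers $\alpha\le m-d$ and $\beta\le R-d$ with $\alpha+\beta=d-1$. All triples of the chain (14) then satisfy $j\le m$, $u\le R$, $T\ge0$ and $\lambda(0)\le-1$. They are critical by (12), and Theorem 4 applies. □

For $m=R$ about one third of the criteria is saved. On this set the large coefficients in (10) can be avoided. Append $R$ fixed outcomes to $\mathbf y$, in the manner of the phantom voters of Moulin (1980):

$$\hat{\mathbf y}=\big(y_1,\ldots,y_m,\tfrac12,\tfrac32,\ldots,R-\tfrac12\big).$$

Then

$$\bar\theta_s(\hat{\mathbf y})=\min\{\bar\theta_j(\mathbf y)+k^2/2:\ j+k=s,\ 0\le j\le m,\ 0\le k\le R\},\tag{16}$$

which is a discrete form of the envelope of Moreau (1965). It suffices to keep every third of these quantities.

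**Theorem 5** *The fair dominance on $\{0,\ldots,R\}^m$ is represented by the criteria $\bar\theta_{s_t}(\hat{\mathbf y})$, where $s_t=\min\{3t,m+R\}$ and $t=1,\ldots,\lfloor(m+R+1)/3\rfloor$.*

**Proof.** By (16), the criteria are nondecreasing with respect to $\succeq_e$. Suppose that $\mathbf y\not\succeq_e\mathbf z$. By (4), $h(\mathbf y,v)<h(\mathbf z,v)$ for some $v$, and the same inequality holds for $\hat{\mathbf y}$ and $\hat{\mathbf z}$. By (2), the function

$$F(s)=\bar\theta_s(\hat{\mathbf y})-\bar\theta_s(\hat{\mathbf z}),\qquad s=0,\ldots,m+R,$$

has a negative minimum.

Let $k_s(\mathbf y)$ count the appended entries among the $s$ smallest entries of $\hat{\mathbf y}$. The $s$-th smallest entry, whether appended or not, equals $(k_{s-1}(\mathbf y)+k_s(\mathbf y))/2$. The integers $D_s=k_s(\mathbf y)-k_s(\mathbf z)$ therefore satisfy

$$F(s)-F(s-1)=\tfrac12(D_{s-1}+D_s),\qquad|D_s-D_{s-1}|\le1,\qquad D_0=D_{m+R}=0.$$

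Let $s$ minimize $F$. If $D_s\ge1$, then $F(s-1)<F(s)$, and if $D_s\le-1$, then $F(s+1)<F(s)$. Hence $D_s=0$. The appended entries then cancel in $F(s)$, so $F(s)$ is an integer and $F(s)\le-1$.

It follows that $F\le-\frac12$ at the neighbors of $s$. As $F(0)=0$, we have $s\ge2$. Every integer in $[2,m+R]$ is within distance one of some $s_t$, so $F(s_t)<0$ for some $t$. □

Each of the three terms in (15) is thus attained by an explicit model: by (1), by (4) without the constant criterion $h(\mathbf y,0)$, and by Theorem 5.

The spacing of the values matters. Let $V=\{2,4,\ldots,2^r\}$ and $d=\min\{m,r-1\}$. For $t\le d$ put $y^S_t=2^{t+1}$ if $t\in S$ and $y^S_t=2^t$ otherwise. Let the remaining coordinates equal $2^r$. These vectors have nondecreasing coordinates, and they form a $d$-cube because $2^t>\sum_{1\le s<t}2^s$. So the general bound $\min\{m,r-1\}$ of Theorem 3 cannot be lowered in terms of $m$ and $r$ alone.

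## 6 Fixed budget

Suppose that exactly $n$ indivisible units are allocated, where $0\le n\le mR$. The outcome set is

$$Y(m,R,n)=\{\mathbf y\in\{0,\ldots,R\}^m:\ y_1+\cdots+y_m=n\}.$$

It is an interval. Its lower end is given by $L^-(i)=\max\{0,n-R(m-i)\}$. Its upper end has coordinates differing by at most one, since such a vector is reached from any other by equalizing unit transfers. An integer triple is critical if and only if

$$T\ge0,\qquad T+R(m-j)\ge n,\qquad\lambda_\tau(0)<0,\qquad\lambda_\tau(m)<n.\tag{17}$$

These conditions follow from (12). Conversely, when they hold, the sequences $\max\{L^-,\lambda_\tau\}$ and $\max\{L^-,\lambda_\tau+1\}$ are admissible and end at $n$. They provide the two vectors required in (9).

**Theorem 6** *Let $d\ge1$. At least $d$ criteria are needed to represent the fair dominance on $Y(m,R,n)$ if and only if there are integers $\alpha,\beta\ge0$ with $\alpha+\beta=d-1$ such that, for $n_0=d^2+d-\alpha\beta$,*

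$$m\ge d+1+\alpha,\qquad R\ge d+1+\beta,\qquad n_0\le n\le mR-n_0,\tag{18}$$

*and, in the case $m+R=3d+1$, also $n\equiv n_0\pmod 3$.*

**Proof.** We begin with a count. Call a sequence $(a_t,b_t)$, $t=0,\ldots,d$, *reduced* if its first and last terms are $(1,1)$ and the others consist of $\alpha$ terms $(2,1)$ and $\beta$ terms $(1,2)$. Let $\nu$ be the number of pairs in which a term $(1,2)$ precedes a term $(2,1)$. Every value $0\le\nu\le\alpha\beta$ occurs for some order.

In the sum $\sum_{s<t}b_sa_t$, the pairs involving an end term contribute $3d-2$ in total. A pair of equal inner terms contributes $2$. A pair of different inner terms contributes $4$ if it is counted by $\nu$, and $1$ otherwise. Applying the same count to the reversed sequence, we obtain

$$d+\sum_{s<t}b_sa_t=n_0+3\nu,\qquad d+\sum_{s>t}b_sa_t=n_0+3(\alpha\beta-\nu).\tag{19}$$

The sums of the $a_t$ and of the $b_t$ are $m_0=d+1+\alpha$ and $R_0=d+1+\beta$. They satisfy

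$$m_0+R_0=3d+1,\qquad m_0R_0=2n_0+3\alpha\beta.\tag{20}$$

*Necessity.* By Theorem 4 there is a chain of critical triples $(j_t,u_t,T_t)$, $t=1,\ldots,d$. Put $(j_0,u_0)=(0,0)$ and $(j_{d+1},u_{d+1})=(m,R)$. Let $a_t=j_{t+1}-j_t$ and $b_t=u_{t+1}-u_t$ for $t=0,\ldots,d$. By (17),

$$0\le T_1\le u_1a_0-1,\qquad u_da_d+1\le n-T_d\le Ra_d.$$

Together with (13), this shows that all $a_t,b_t\ge1$ and that $a_tb_t\ge2$ for $0<t<d$. Adding these inequalities and (13) along the chain gives

$$d+\sum_{t=0}^du_ta_t\ \le\ n\ \le\ \sum_{t=0}^du_{t+1}a_t-d,$$

or equivalently

$$n\ge d+\sum_{s<t}b_sa_t,\qquad mR-n\ge d+\sum_{s>t}b_sa_t.\tag{21}$$

Decrease the numbers $a_t,b_t$ to obtain a reduced sequence. The right-hand sides of (21) do not increase, so (19) yields (18). If $m+R=3d+1$, nothing has been decreased. By (19) and (20), both inequalities in (21) are then equalities, and $n=n_0+3\nu$.

*Sufficiency for $m+R=3d+1$.* Here $m=m_0$ and $R=R_0$. By (18), (20) and the congruence, $n=n_0+3\nu$ with $0\le\nu\le\alpha\beta$. Take the chain (14) whose steps are the inner terms of a reduced sequence with this $\nu$. It ends at rank $m-1$ and target $R-1$, and (19) gives $T_d+R=n$.

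The first and third conditions of (17) hold at the first triple, hence at all later ones. The second and fourth hold at the last triple. They hold at all earlier ones too, because $T+R(m-j)$ decreases and $\lambda(m)$ increases along the chain. Thus all $d$ triples are critical, and $Y(m_0,R_0,n)$ contains a $d$-cube by Theorem 4.

*Sufficiency for $m+R>3d+1$.* By (4), appending a common coordinate $c$ to all vectors of a cube gives a cube. So a $d$-cube in any set $Y(m,R,n)$ yields one in $Y(m+1,R,n+c)$ for every $0\le c\le R$.

Next, consider the conjugate vector $\mathbf y^*\in Y(R,m,n)$, where $y^*_k$ is the number of coordinates $y_i\ge k$. We have

$$h(\mathbf y,k)=y_1^*+\cdots+y_k^*=n-\bar\theta_{R-k}(\mathbf y^*).$$

Hence $\mathbf y\succeq_e\mathbf z$ if and only if $\mathbf z^*\succeq_e\mathbf y^*$. Conjugation therefore maps cubes to cubes, with complemented index sets. By conjugating, appending and conjugating back, we also obtain a $d$-cube in $Y(m,R+1,n+c)$ for every $0\le c\le m$.

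Start from $(m_0,R_0)$, where the totals $n_0,n_0+3,\ldots,m_0R_0-n_0$ admit a $d$-cube, and enlarge the two parameters one unit at a time. Since $m_0,R_0\ge2$, the first enlargement fills the gaps between these totals. After each enlargement to $(m',R')$, every total in $[n_0,m'R'-n_0]$ admits a $d$-cube. Theorem 1 completes the proof. □

The congruence cannot be omitted. For $m=R=5$, the totals 11 and 14 require three criteria, while the totals 12 and 13 require only two. The formula simplifies when neither the cap nor the number of services is binding.

**Corollary 2** *For $m,R\ge n\ge2$, the least number of criteria that represent the fair dominance on $Y(m,R,n)$ is*

$$\Big\lfloor2\sqrt{\frac{n+1}{3}}\Big\rfloor-1.$$

*This is the order dimension of the dominance lattice of the partitions of $n$.*

**Proof.** Since $\alpha\beta\le(d-1)^2/4$, condition (18) implies $n\ge d^2+d-(d-1)^2/4$, which is the same as $3(d+1)^2\le4(n+1)$.

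Conversely, assume this inequality and choose $\alpha,\beta$ as equal as possible. Then $\alpha\beta=\lfloor(d-1)^2/4\rfloor$, and integrality gives $n\ge n_0\ge2d$. The other conditions in (18) follow from $m,R\ge2d$ and $mR-n\ge n$. The equality $m+R=3d+1$ forces $d=1$ and $n=2=n_0$, so the congruence holds as well.

Finally, the vectors of $Y(m,R,n)$, taken up to permutation, are the partitions of $n$. Relation (1) is the reverse of their dominance order, and reversal preserves the dimension. □

Table 1 compares the minimal models with the two known ones.

Table 1: Numbers of criteria in exact models

| Outcome set | Ordered outcomes | Ordered targets | Minimum |
|---|---|---|---|
| $\{0,\ldots,10\}^{30}$ | 30 | 11 | 10 |
| $\{0,\ldots,30\}^{30}$ | 30 | 31 | 20 |
| 100 units, 100 services | 100 | 101 | 10 |
| 10000 units, 10000 services | 10000 | 10001 | 114 |

## 7 Conclusions

Whenever the target theorem applies, its $r$ criteria can be replaced with $\chi(Y)\le\min\{m,r-1\}$ concave piecewise linear criteria without changing the set of fair solutions. On intervals of equally spaced outcomes this number is minimal, and a cube of the same dimension certifies the minimality. We have evaluated it for a common cap and for every fixed budget.

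Two questions remain. For unequally spaced values we have shown only that $\chi(Y)$ is an upper bound which is attained in some cases. It is also open whether every interval has a minimal model with coefficients as small as those in Theorem 5.
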